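# Exact Level Statistics of the Critical Power-Law Random Matrix Ensemble at Small Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complex Hermitian critical power-law band ensemble with periodic boundary conditions is solved at every sufficiently small fixed bandwidth $B$. On a bounded range of energies, its local level statistics converge to those of an ideal Fermi gas at finite temperature, the determinantal process of the Moshe–Neuberger–Shapiro ensemble. The only parameter is the product of $B$ and the density of states. The correlation functions and the level compressibility follow in closed form.

---

The levels of a disordered conductor obey Wigner–Dyson statistics in the metal and Poisson statistics in the insulator. At the Anderson transition a third kind of statistics appears [1]. Neighbouring levels repel, but the variance of the number of levels in a window grows like $\chi$ times its mean, with $0<\chi<1$. The standard model of this behaviour is the Gaussian ensemble whose entries decay as $B/|x-y|$ [2,3]. It is expected to be critical for every $B$.

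Kravtsov and Muttalib [4] proposed that this ensemble shares a universality class with two solvable ones. These are the invariant ensemble with log-squared confinement [5] and the ensemble of Moshe, Neuberger and Shapiro (MNS) [6], whose levels are free fermions at finite temperature [6,7]. Their evidence was a sigma-model calculation for $B\gg1$.

For $B\ll1$ the compressibility has been computed to first order [8] and, by a virial expansion, to second order [9,10]. Ref. [10] found that the second-order term differs from that of the MNS ensemble with the same $B$. It concluded that the two statistics are different, but remarked that the band ensemble might be solvable. Recent numerical work fits it with an approximate finite-temperature kernel [11]. Rigorous work has addressed localization lengths [12] and non-critical phases of a hierarchical analogue [13]. We know of no earlier proof that the local statistics converge at any fixed $B$.

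In this paper we prove that for small fixed $B$ the band ensemble and the MNS ensemble have exactly the same local statistics, provided they are compared at equal density of states.

We start with the definitions. On the circle $\mathbb R/N\mathbb Z$ put
$$S(x,y)=\Big[1+\frac{N^2}{\pi^2B^2}\sin^2\frac{\pi(x-y)}N\Big]^{-1}.\tag1$$
Let $H$ be Hermitian and indexed by the sites $1,\dots,N$, with independent centred Gaussian entries. Above the diagonal they are complex, with $\mathbb E|H_{xy}|^2=S(x,y)$ and $\mathbb EH_{xy}^2=0$. On the diagonal they have variance $s_0\in[\frac12,1]$. Ref. [4] uses $s_0=\frac12$, and Ref. [10] uses $s_0=1$ up to an overall scale.

**Theorem.** *For every $E_0$ there is $B_0>0$ such that the following holds for fixed $0<B\le B_0$ and $|E|\le E_0$. As $N\to\infty$, the mean density of states per site converges to a limit $\rho(E)>0$. The rescaled levels $N(\lambda_j-E)$ converge in law, with all moments, to the determinantal process with kernel*
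$$\mathcal K(s-s')=\int\frac{dk}{2\pi}\,\frac{e^{ik(s-s')}}{1+\zeta^{-1}e^{2\pi^2B^2k^2}},\tag2$$
*where the fugacity $\zeta$ is fixed by*
$$-\mathrm{Li}_{1/2}(-\zeta)=\nu:=(2\pi)^{3/2}B\rho(E).\tag3$$

In particular the two-level correlation function is $\rho^2-\mathcal K(s)^2$. The compressibility, with $N\to\infty$ taken first, is
$$\chi=\frac{\mathrm{Li}_{-1/2}(-\zeta)}{\mathrm{Li}_{1/2}(-\zeta)}=1-\frac\nu{\sqrt2}+\Big(\frac2{\sqrt3}-1\Big)\nu^2+\Big(\frac8{\sqrt6}-\frac5{\sqrt8}-\frac32\Big)\nu^3+\cdots\tag4$$

The proof replaces the band ensemble by the MNS ensemble one arc at a time, as in Lindeberg's method. The influence of an arc is followed through concentric scales, in the spirit of Levitov's renormalization [2]. One part of this influence is marginal, and it cancels when the mean Green functions agree. The rest contracts from scale to scale. The contraction uses a multiscale analysis in the sense of [14], and the device of absorbing a perturbation into Gaussian noise by integration by parts, as in [15].

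We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm and $\|\cdot\|_{L^p}$ for moments. Implicit constants may depend on $p$, but exponents denoted $C$ do not. A site may be *absent*. This means that its energy is infinite, so that its row and column of the resolvent vanish.

We first recall the solvable ensemble. Take $s_0=1$, and let the sites be a random finite subset of the circle with weight
$$\frac{\kappa^n}{n!}\prod_{i<j}\big(1-S(x_i,x_j)\big)\,d^nx .\tag5$$
This is Gaudin's gas [16]. It is determinantal by Cauchy's identity. Being repulsive, it is dominated by a Poisson process of intensity $\kappa$ [17].

Put $\Omega=\mathrm{diag}(e^{2\pi ix_j/N})$ and $t=(2\pi B/N)^2$. Given the sites, the density of $H$ is
$$\frac{\exp\big[-\frac12\mathrm{Tr}H^2-\frac1{2t}\mathrm{Tr}(H-\Omega H\Omega^\dagger)^2\big]}{(2\pi)^{n/2}\prod_{i<j}\pi S(x_i,x_j)} .$$
Since $1-S=S|\Omega_{ii}-\Omega_{jj}|^2/t$, multiplication by (5) leaves the eigenvalue measure of a Haar unitary $\Omega$. This is the MNS ensemble. The Harish-Chandra–Itzykson–Zuber formula gives its levels the weight $\det[\mathsf L(\lambda_i,\lambda_j)]/n!$, where
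$$\mathsf L(\lambda,\lambda')=2\pi B\kappa\;e^{-(\lambda^2+\lambda'^2)/4}\,(2\pi t)^{-1/2}e^{-(\lambda-\lambda')^2/2t}.$$
Their correlation kernel is $\mathsf L-\mathsf L(1+\mathsf L)^{-1}\mathsf L$. On the scale $1/N$ near an energy $E'$, the positive operator $\mathsf L$ converges strongly to a convolution, and its columns converge in $L^2$. The kernel therefore converges to (2) with $\zeta=2\pi B\kappa e^{-E'^2/2}$. Let $\rho_F(E')$ be the corresponding density, given by (3), and let $m_F(E')=\int\rho_F(\lambda)(\lambda-E'-i0)^{-1}d\lambda$.

For a set $A$ of $n$ sites let $G=(H_A-z)^{-1}$ and $\mathcal M(A,z)=\mathbb E\,\mathrm{Tr}\,G$, where the average is over the entries only.

**Lemma 1.** *For $\mathrm{Im}\,z\ge0$ we have $|\mathbb EG_{xx}|\lesssim1$. A change $\delta S$ of the variances, keeping the diagonal ones in $[\frac14,1]$, changes $\mathcal M$ by $O(n^{1/2}\sum|\delta S|)$.*

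*Let $I$ be an arc covering a fixed fraction of the circle, and let $z\to E$. For lattice sites, $\mathcal M(I,z)/|I|\to m(E)=m_0(E)+O(B^2)$, where $m_0$ is the Stieltjes transform of the diagonal law. For Gaudin sites it converges in probability to $m_F(E)$.*

*Proof.* Move the integration contour of every diagonal entry by $-in^{-1/2}$, and those at $x$ and $y$ by a further $-i$. The Gaussian weight changes by a bounded factor. Hence $\mathbb EG_{xx}$ and $\mathbb EG_{xx}G_{yy}$ are bounded and analytic for $\mathrm{Im}\,z>-n^{-1/2}$. Their derivatives are therefore $O(n^{1/2})$ for $\mathrm{Im}\,z\geq0$. The first part follows because $\partial\mathcal M/\partial S(x,y)=\partial_z\mathbb EG_{xx}G_{yy}$, with a factor $\frac12$ if $x=y$.

Cutting an arc of length $\ell$ in two thus costs $O(B^2\ell^{1/2}\log2\ell)$ on the lattice. For Gaudin sites it costs $O(\ell^{1/2}\log2\ell)$ on average. Repeated halving shows that, up to $O(|I|\ell^{-1/3})$ in $L^1$, $\mathcal M(I,z)$ is the sum of $\mathcal M(A,z+i/\ell)$ over subarcs $A$ of length about $\ell$. This gives equicontinuity in $z$ and the limit on the lattice. Halving down to single sites gives $m=m_0+O(B^2)$.

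Adding one site changes the sum over subarcs by $O(\ell)$, by the rank inequality. Lipschitz functions of a determinantal process with $O(N)$ points on average fluctuate by $O(\sqrt N)$ [18]. Rotation invariance and equicontinuity then identify the Gaudin limit as $m_F$. ∎

Thus $\rho=\pi^{-1}\mathrm{Im}\,m$, which is positive for $|E|\le E_0$ and small $B$. As $B\to0$, $m_F$ tends to $\kappa$ times the Stieltjes transform of the standard Gaussian, whose argument runs through $(0,\pi)$. For each $E'$ choose $\kappa$ so that $\mathrm{Im}\,m_F(E')=\mathrm{Im}\,m(E)$. The intermediate value theorem then gives $\kappa$ and $E'$, bounded in terms of $E_0$, with
$$m_F(E')=m(E).\tag6$$
From now on we add $E-E'$ to the diagonal entries at Gaudin sites.

We need to control clusters of sites. Consider the union of the lattice and the Gaudin set, and intervals $J$ of length $100^j$ with integer ends. Call $J$ *regular* if it contains at most $M|J|$ sites and, when $|J|>1$, at most one of its 100 equal parts is irregular.

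For the dominating Poisson process the probabilities of irregularity obey $p_j\le5000p_{j-1}^2+e^{-cM100^j}$. For large $M=M(E_0)$ they decay doubly exponentially. With probability tending to one, therefore, all such intervals longer than $N^{0.3}$ are regular and all spacings exceed $N^{-1.2}$. Passing to subsequences, we may fix site configurations with these properties for which Lemma 1 holds on all arcs.

Let $\theta$ be a small constant and $K$ a large integer. Cut the circle into *blocks* of length between $\theta^KN/20$ and $\theta^KN/10$. A *hybrid* uses either lattice sites or Gaudin sites in each block. Let $F=\exp[-\sum_j\phi(N(\lambda_j-E))]$, where $\phi\ge0$ is smooth with compact support.

**Proposition.** *There are $\theta$ and $B_0$, independent of $K$, such that for $B\le B_0$ any two hybrids that differ in one block satisfy*
$$\limsup_{N\to\infty}|\mathbb EF(H)-\mathbb EF(H')|\le C(F,B)\,\theta^{1.1K}.\tag7$$

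There are at most $20\theta^{-K}$ blocks. Summing (7) and letting $K\to\infty$ shows that the band ensemble has the same limiting Laplace functional as the MNS ensemble. Moments converge by Lemma 2 below. The Theorem therefore follows from the Proposition, to which the remaining argument is devoted.

We need three tools. The first is an a priori bound that is uniform in the surroundings.

**Lemma 2.** *Suppose the diagonal entries at the $n$ sites of $J$ are independent Gaussians with variances in $[\frac14,1]$, independent of all other entries. Let $g=((H-E)/e-i)^{-1}$ and $\mu=ne$. For diagonal $\varphi$ with $|\varphi|\le1_J$,*
$$\big\|\,\|g1_J\|_2^2\,\big\|_{L^p}+\|\mathrm{Tr}\,\varphi g\|_{L^p}\lesssim\mu+\mu^{1/(2p)}.$$

*Proof.* The generalized Minami estimate [19] states that $\mathbb E\det(\mathrm{Im}\,G)_{AA}\le(\pi\varrho)^{|A|}$, in any Hermitian background, if the diagonal entries on $A$ are i.i.d. with density at most $\varrho$. Hence $T=1_J(\mathrm{Im}\,g)1_J$ satisfies $\mathbb E\det(1+T)\le e^{C\mu}$. Since $0\le T\le1$, we get $\mathbb E\,2^{\mathrm{Tr}\,T}\le e^{C\mu}$, and so $\mathbb E(\mathrm{Tr}\,T)^p\lesssim\mu+\mu^p$. This is the first bound, as $\mathrm{Tr}\,T=\|g1_J\|_2^2$.

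For $\varphi\ge0$ let $m(z)$ be $\mathrm{Tr}\,\varphi g$ with $H$ replaced by $H-z1_J$. At $z_*=in^{-1/2}$ its mean is $O(\mu)$, by the contour shift above. One diagonal entry changes it by $O(e\sqrt n)$, so McDiarmid's inequality gives $\|m(z_*)\|_{L^p}\lesssim\mu$.

Now apply M. Riesz's conjugate function theorem with the harmonic measure at $z_*$. It bounds the average of $\mathbb E|m(s)|^{2p}$ over real $s$ by $C(\mu+\mu^{2p})$. This bound therefore holds at some $|s|\le n^{-1/2}$. Undoing that shift is a change of measure bounded in $L^2$. ∎

The second tool bounds products of resolvents and Gaussian matrices without reference to their dimension. Consider jointly Gaussian centred matrices $V,V',\dots$, called *letters*, and Hamiltonians that depend affinely on the same Gaussian variables. Fix a diagonal weight $0\le u\le1$. Assume that the covariance of a letter with any letter or Hamiltonian has the form
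$$\mathrm{Cov}(V_{ab},V'_{cd})=\sum_\alpha c_\alpha(u\varphi_\alpha u)_{ad}(u\varphi'_\alpha u)_{cb},\tag8$$
where $c_\alpha\ge0$, $\sum c_\alpha\le\Gamma$ and $\|\varphi_\alpha\|,\|\varphi'_\alpha\|\le1$. Put
$$[\![g]\!]=\|g\|+\|ug\|_2+\|gu\|_2+\Big[\sum_\alpha c_\alpha\big(|\mathrm{Tr}\,u\varphi_\alpha ug|^2+|\mathrm{Tr}\,u\varphi'_\alpha ug|^2\big)\Big]^{1/2}.$$
A *word* is a product $\mathcal W=M_0VM_1V'\cdots M_n$ with $n\ge1$. Each block $M_i$ is a nonempty product of resolvents, their adjoints and deterministic matrices.

**Lemma 3.** *Let $Y\ge1+\Gamma$ dominate $[\![g]\!]$ for every resolvent in $\mathcal W$. Let $Q$ be the product of $[\![b]\!]$ over the deterministic factors $b$. For even $p$, the $L^p$ norms of $\|\mathcal W\|_2$ and $\mathrm{Tr}\,\mathcal W$ are $\lesssim\|Y^CQ\|_{L^p}$, where $C$ depends only on the length of the word.*

*In $Q$, a factor $b$ interior to a block needs only $\|b\|$. If $M_0=b$, or $M_0=bg$ with $g$ a resolvent, then $[\![b]\!]$ may be replaced by the end factor $\|M_0u\|_2$. The same holds at the other end.*

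*Proof.* Write the moment as the expectation of a product of traces, and remove the letters one at a time by Gaussian integration by parts. A letter is paired either with another letter or with a resolvent, which then splits into two. By (8), each pairing inserts $u\varphi_\alpha u$ and $u\varphi'_\alpha u$ and reconnects the traces.

At the end, every trace is a cyclic product of nonempty segments separated by these insertions. A trace with one factor is bounded by the last term of $[\![\cdot]\!]$. Every other trace is bounded by Hilbert–Schmidt and operator norms. Deterministic factors are never duplicated, and the outer half of a split end resolvent stays in place. The number of factors is at most proportional to $p$. ∎

The third tool says that a regular interval nearly decouples its two sides, uniformly in the scale. Fix a smooth even cutoff $\sigma$ with smooth square root, equal to 1 on $[-\frac1{16},\frac1{16}]$, supported in $[-\frac18,\frac18]$, and with $0\le\sigma\le1$. Consider variance profiles $s(x,y)$ that vanish for $|x-y|>\ell$ and obey $|\partial^js|\le C_jB^2|x-y|^{-2-j}$ with fixed constants. Put
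$$e(r)=B\min(1/r,\ell/r^2).$$

We say that $J$ is *at stage $r$* if $H=H^J+H^L+H^R$ with the following properties. The matrix $H^J$ lives on $J$ and is independent of the other two. Its entries are independent Gaussians, with off-diagonal variances $s(x,y)\sigma((x-y)/r)$ and diagonal as in Lemma 2. The matrix $H^L$ is arbitrary, and lives on the sites to the left of $J$ or within $r$ of its left end. The matrix $H^R$ is its analogue on the right.

Let $g$ be the resolvent of Lemma 2 with $e=e(r)$, and let $g'$ correspond to a different $H^L$. Let $1_L$ project on everything to the left of the midpoint of $J$, and $1_R$ on everything to the right of $J$. Write $D=|J|/r$ and $\langle X\rangle=\|\min(1,X)\|_{L^2}$.

**Lemma 4.** *There are $\gamma,B_0>0$ such that for $B\le B_0$, regular $J$, and $D\ge D_0=10^4(M+1)$, the difference $\Delta=g-g'$ satisfies*
$$\langle\|1_Lg1_R\|_2\rangle\le e^{-\gamma D^{0.1}},\tag9$$
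$$\big\langle\|\Delta1_R\|_2+\|1_R\Delta\|_2+|\mathrm{Tr}\,\varphi\Delta|\big\rangle\le e^{-\gamma D^{0.1}/10}.\tag{10}$$
*Here $|\varphi|\le1$ is diagonal and supported on at most $D^3/e(r)$ sites to the right of $J$, whose diagonal entries are as in Lemma 2. The transposed and mirror statements also hold.*

*Proof.* We use induction on $|J|$, for all stages at once. If $|J|=1$, its right half contains an empty gap longer than $2r$ away from the ends. No entry crosses this gap, so both left sides vanish.

Otherwise let $A=10^{22}$, and write $H=H_o+V$, where $H_o$ has the cutoff $\sigma(A(x-y)/r)$ on $J$. Work in units of $e(r)$, and put
$$y=\frac{e(r/A)}{e(r)}\le A^2,\qquad g_o=(H_o-E-iy)^{-1},\qquad W=V+i(y-1).$$
Then $g=g_o-gWg_o$. The inner parts of $J$ are at stage $r/A$ for $H_o$. On each regular one, the induction hypothesis bounds (9) and (10) for $g_o$ by $\epsilon_o=e^{-10\gamma D^{0.1}}$.

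A Fourier expansion of the variance of $V$ gives (8) with $u=1_J$ and $\Gamma\lesssim D^C$. By Lemma 2, the variable $Y$ of Lemma 3 has moments $O(D^C)$.

In the right half of $J$ choose well separated regular parts $J_1,O_1,O_2,O_3,J_2$, in this order. Let $g''$ correspond to making all sites absent to the left of a point between $J_1$ and $O_1$. Let $\chi$ project to the right of a point between $O_2$ and $O_3$. The resolvent identity gives
$$g1_R=g_o\chi(1-Wg'')1_R+g[\chi,V]g''1_R+gW(\chi g''_o-g_o\chi)(1-Wg'')1_R.\tag{11}$$
Multiply this by $1_L$.

Let $I$ be the interval spanned by $O_2$ and $O_3$. The matrices $1_Lg_o\chi$ and $\chi g_o''-g_o\chi-1_I[\chi,g''_o]1_I$ are independent of $V$. Their Hilbert–Schmidt norms and their traces on $J$ are controlled by $\epsilon_o$. By Lemma 3 and Hölder's inequality they contribute $O(D^C\epsilon_o^{1/4})$.

In the remaining words every letter is supported in a neighbourhood $I'$ of $I$. Their end factors are
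$$X_1=\|1_Lg1_{I'}\|_2,\qquad X_2=\|1_{I'}g''1_R\|_2 ,$$
and both are at most $Y$.

Suppose $D\ge100D_0$. The factor $X_2$ is independent of the entries inside $J_1$. We apply (9) first to $J_1$, conditionally on all other entries, and then to $J_2$. These words then contribute
$$O\big(D^C\exp[-1.9\gamma(D/100)^{0.1}]\big).$$
Since $1.9>100^{0.1}$, this proves (9) for large $\gamma$. If $D<100D_0$, then $X_2\to0$ as $B\to0$ by Lemma 2, and (9) holds for small $B_0$.

For (10) use
$$\Delta=(1-g'W)(g_o-g'_o)(1-Wg).$$
Choose a regular inner part in the first quarter of $J$. Split $g_o-g_o'$ into the block with both indices to the left of the right end of that part, and a remainder. The remainder and its traces, including that against $\varphi$, contribute $O(D^C\epsilon_o^{1/4})$.

The block has bounded operator norm. Each term containing it has a factor bounded by $\|1_Lg1_R\|_2$ or $\|1_Rg'1_L\|_2$. Lemma 3 and (9) now give (10) for large $\gamma$. ∎

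We now set up the renormalization. Put the origin at the centre of the block to be replaced, and include both versions of its sites, those not in use being absent. Let $r_k=\theta^{K-k}N$ and $e_k=B/r_k$. For $k<K$, *ball $k$* is the set $|x|<r_k$ and its *core* is $|x|<r_k/4$. Let $H_k$ be the Gaussian matrix on ball $k$ with variances
$$S_k=\Big(S-\frac{e_k^2}{100}\Big)\,\sigma\Big(\frac{x-y}{r_ka(x)a(y)}\Big),\qquad a(x)=\Big(1-\frac{x^2}{r_k^2}\Big)^2.\tag{12}$$
Here $S(x,x)$ means the diagonal variance. Put $H_K=H$.

The profiles increase with $k$, so $H_{k+m}$ is obtained from $H_k$ by adding an independent Gaussian matrix $V$. At level $k$ we measure lengths in $r_k$ and energies in $e_k$. On $|x|,|y|\le3$ the variance of $V$ is at least $1/200$. So $V$ contains an independent summand $v$ which is a GUE matrix of entry variance $1/400$ on $|x|\le2$, tapered smoothly to zero at $|x|=3$.

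Let $h=(H_k-E)/e_k$, $g_0=(h-i)^{-1}$ and $U=1+2ig_0$, and let $X$ be the position operator. A *state* is a pair $(U,X)$. We allow $U$ to be any unitary matrix, and the core block of $X$ to be any Hermitian matrix with spectrum in $(-\frac14,\frac14)$.

For a general state, $V-v$ is defined by multiplying a GUE matrix entrywise, in an eigenbasis of $X$, by the square root of its variance profile. Extend $h$ to the new sites by its mean, and put
$$h_V=h+V,\qquad g=(h_V-i)^{-1},\qquad g'=\vartheta(h_V-i\vartheta)^{-1},\qquad\vartheta=\theta^m.$$
The *output* is the state of level $k+m$ with resolvent $g'$. From here on primes refer to the output. Let $\Pi$ project on ball $k$. Let $\chi$ be a smooth cutoff equal to 1 on that ball and supported in $|x|\le2$.

The *environment* $\mathcal E$ of level $k$ is the collection of entries of $H_k$ with both indices outside the core. The *reference* $g^\circ$, $U^\circ$ is obtained from $H_k$ by making the core absent. It depends only on $\mathcal E$.

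To measure distances put
$$w(x)=e^{(1-x^2)^{-1/20}},\qquad u(x)=(1+x^2)^{-0.35},\qquad\eta=10^{-3}.$$
Let $|b|_*$ be the $H^{-1}(\mathbb R)$ norm of the distribution $\varphi\mapsto\mathrm{Tr}\,\varphi(X)b$. Lemmas 2 and 4 apply to it one Fourier mode at a time. Define
$$|||b|||=\|wb\|_2+\|bw\|_2+|wb|_*,\qquad\|b\|_\eta=\sup_{\delta>0}\delta^{1+\eta}\,\#\{\text{singular values of }b\text{ above }\delta\}.$$
With $G_y=(h_V-iy)^{-1}$, put
$$Y=1+|u^2g|_*+\sup_{y=1,2,4,\dots}y^{1-\eta}\|uG_y\|_2^2 .$$

Let $Y^\circ_m$ be the value of $Y$ when the input is the reference. By Lemma 2, all moments of $Y_m^\circ-1$ are bounded and tend to zero with $B$. Define
$$Z_{\mathcal E}=1+\sum_{m\ge0,\,p\ge1}\frac{c_p}{(1+m)^2}\,\mathbb E[(Y^\circ_m-1)^p\,|\,\mathcal E]^{1/p}.$$
If the constants $c_p>0$ decrease fast enough, $Z_{\mathcal E}-1$ has the same two properties. The *size* of a state is
$$Z=Z_{\mathcal E}+|||g_0-g^\circ|||+\|g_0-g^\circ\|_\eta.\tag{13}$$

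Two states of size at most $Z$ with the same $X$ are joined by a geodesic $U_0e^{isb}$ with $\|b\|\le\pi$. On this geodesic the size is $\lesssim Z^C$, and $|||b|||\lesssim Z^C|||U_1-U_0|||$. Indeed, $b$ and $e^{isb}-1$ are bounded multiples of $e^{\pm ib}-1$. Their traces agree with the linear terms up to products of Hilbert–Schmidt norms.

Lemma 3 applies in this setting as follows. At depth $d=1-|x|$ in the ball, the variance of $V_{xy}$ and its derivatives are $O(d^{-C}(1+y^2)^{-1})$. Make a dyadic partition in $d$ and a Fourier expansion in $x$. This shows that $V\Pi$, multiplied by any fixed negative power of $w$, is a letter with $\Gamma\lesssim1$ and with $\varphi_\alpha,\varphi_\alpha'$ bounded in $H^1$. The matrix $v$ is such a letter too. Hence $[\![g]\!]\lesssim Y$. Below, $V$ always stands next to a matrix $b$ that supplies the weight.

The first two derivatives of $V$ under Hilbert–Schmidt changes of the core of $X$ are also letters. This follows from a Fourier expansion of the square root of the variance, which is smooth when one index lies in the core. Some of the $\varphi_\alpha$ are then Hilbert–Schmidt matrices, and their traces against $g$ are again $O(Y)$.

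The first task is to bound $Y$ for an arbitrary state, to which Lemma 2 does not apply.

**Lemma 5.** *For every state, $\|Y\|_{L^p}\lesssim(mZ)^C$.*

*Proof.* Write $U=U^\circ e^{ib}$. Fix $t\ge2m^2Z$ and a dyadic $y\ge t^{C_1}$, with $C_1$ large. Outside probability $O(t^{-p})$ we have $Y_m^\circ\le t^2$.

Split $b=b_1+b_2$, where $b_1$ contains the eigenvalues larger than $1/y$ in modulus. Then
$$\mathrm{rank}\,b_1\le t^Cy^{1+\eta},\qquad\|b_2\|_2^2\le t^Cy^{\eta-1},\qquad\|w^\eta b_2\|_2\le t^Cy^{-1/3},\qquad|w^\eta b_2|_*\le t^Cy^{2\eta}.$$
The third bound is an interpolation. For the fourth, note that an eigenpair $(\beta,\psi)$ of $b_1$ contributes at most $|\beta|^{1-\eta}\|wb\|^\eta$.

Along the path $U^\circ e^{isb_2}$ we have
$$\partial_sG_y=\tfrac12\big(1+i(y+1)G_y-G_yV\big)\,b_2\,\big(1+i(y-1)G_y-VG_y\big).\tag{14}$$
Put $\alpha=t^{C_2}y^{(\eta-1)/2}$, with $1\ll C_2\ll C_1$, and
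$$\mathcal Z^2=\alpha^{-2}\|uG_y\|_2^2+y^{-6\eta}|u^2G_y|_*^2 .$$
At $s=0$ we have $\mathcal Z\le\frac14$, since $\partial_yG_y=iG_y^2$ gives $|u^2G_y|_*\lesssim Y_m^\circ y^\eta$.

While $\mathcal Z\le1$, the terms of (14) without $V$ contribute at most $\frac14$ to $|\partial_s\mathcal Z|$. To the other terms apply Lemma 3, with a smooth cutoff to $\mathcal Z\le2$ inside the expectation. Its proof is unchanged, because a derivative of the cutoff inserts a segment with bounded weighted Hilbert–Schmidt norm and bounded traces. On that set
$$\|G_yVb_2\|_2\lesssim\alpha y^{-1/3}(ty^{3\eta})^C,\qquad\|G_yVb_2VG_y\|_2\lesssim\alpha^2(ty^{3\eta})^C$$
in every $L^p$, and the traces obey the same bounds. The power of $y^{3\eta}$ here is at most 10. These terms therefore contribute $O(y^{-1/10})$ to $\partial_s\mathcal Z$ in $L^p$.

By continuity, $\mathcal Z\le1$ at $s=1$ outside probability $O(y^{-p})$. Restoring $b_1$ changes $G_y$ by a matrix of rank at most $t^Cy^{1+\eta}$ and norm at most $2/y$. Sum the exceptional probabilities over $y$, and pass to $y<t^{C_1}$ by the resolvent identity. This gives $\mathbb P(Y>t^C)\lesssim t^{-p}$. ∎

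Next we show that the noise and the change of units reduce the size. Let $\varepsilon>0$ be a small absolute constant. Until the end of Lemma 8, $o(1)$ denotes a quantity that tends to zero in every $L^p$ as $B\to0$ at fixed $\theta$. The convergence is uniform in the input, in $k$ and $K$, and in $N\ge N_0(K,B)$.

**Lemma 6.** *Let $k+m<K$. Then $\|Z'\|_{L^p}\lesssim(Z/\vartheta)^C$. If $Z\le\vartheta^{-\varepsilon}$, then $\|Z'\|_{L^p}\lesssim\log(1/\vartheta)$.*

*If moreover $m=1$, then $|||g'-g'^\circ-\Pi g'\Pi|||=o(1)$. In that case the two largest singular values $s_1\geq s_2$ of $g'$ satisfy*
$$\|s_1\|_{L^2}\lesssim\theta^{1/2-C\varepsilon}+o(1),\qquad\|s_2\|_{L^2}\lesssim\theta^{1-C\varepsilon}+o(1).\tag{15}$$

*Proof.* Lemma 2 controls the new sites, and for $m=1$ makes their contribution $o(1)$. At depth $d$ in the new ball, the range of (12) is $O(d^4)$. Lemma 4 applies there with $r\asymp d^2$ and $D\asymp1/d$. It makes $g'-g'^\circ$ smaller than every power of $1/w$. Sites at depth below $N^{-0.6}$ are isolated and contribute nothing. Together with Lemma 5, this proves the first assertion and the assertion about $g'-g'^\circ-\Pi g'\Pi$.

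Now let $Z\le\vartheta^{-\varepsilon}$. Split off from $v$ an independent component $v_2$ of relative amplitude $\vartheta^{C_3\varepsilon}$. Let $\hat g$ be $g$ with $v_2$ resampled. By Lemmas 3 and 5, for large $C_3$ we have $\|g-\hat g\|\le\frac18$ outside probability $O(\vartheta^p)$.

Let $Q\le\Pi$ project on the left singular vectors of $\Pi\hat g$ with singular values above $\frac18$. It is independent of $v_2$, and its rank has moments $O(\vartheta^{-C\varepsilon})$. On the event just described, $\|(\Pi-Q)g\|\le\frac14$.

For $1\le y\le1/\vartheta$ put $g_y=\vartheta y(h_V-i\vartheta y)^{-1}$. Then
$$g_y=\vartheta y\,g-i(1-\vartheta y)\,gg_y.\tag{16}$$
Applying $\Pi-Q$ to (16) shows that the singular values of $g_y$ are at most $\frac43$ times those of
$$Qg_y+(1-\Pi)g_y+\vartheta y(\Pi-Q)g .$$

In an orthonormal basis of the range of $Q$, the diagonal entries of $v_2$ are independent Gaussians. The Minami estimate therefore applies to $Qg_y$ with $\mu\lesssim y\vartheta^{1-C\varepsilon}$. It gives $\big\|\,\|g_y\|_2^2\big\|_{L^p}\lesssim y$. For $m=1$ it also gives
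$$\mathbb P(s_j>1/y)\lesssim(y\theta^{1-C\varepsilon})^j+o(1),\qquad j=1,2,$$
which is (15).

The bound on $\|g_y\|_2^2$, together with the definition of $Y$ for $y>1/\vartheta$, bounds the moments of $\|g'\|_\eta$. Finally, (16) with $y=1$ gives
$$|\chi g'|_*\lesssim\vartheta Y+\sum_{y=2^j\le1/\vartheta}y^{-1}\|g_y\|_2^2 .\qquad∎$$

The first paragraph of this proof also shows that the size of the true matrix $H_k$ has bounded moments.

A *test* of level $k$ is a function $f(U,X,\mathcal E)$ that is smooth in the state. We require that it be invariant under conjugation of $(U,X)$ by unitaries of the core, and that it not depend on the positions of absent sites.

A tangent vector $\tau=(b,\xi)$ moves the state along $(Ue^{isb},X+s\xi)$, where $\xi$ is supported in the core. Its length is $\|\tau\|=|||b|||+\|\xi\|_2$. For a large $q$ put
$$\|f\|=\sup Z^{-q}\big(|f|+\|Df\|+\|D^2f\|\big).$$
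Let $\mathcal P^mf$ be the expectation of a test of level $k+m$ at the output. It is a test of level $k$. We regard $F$ as a test of level $K$.

**Lemma 7.** *Suppose $\Phi$ bounds $|f|+\|Df\|+\|D^2f\|$ at the output. Then the same quantity for $\mathcal P^mf$ at the input is $\lesssim(Z/\vartheta)^C\|\Phi\|_{L^2}$. For $f=F$ it is at most $C(F,B)(Z/\vartheta)^C$.*

*Proof.* The direction $(b,\xi)$ changes $1+2ig$ by $i(1+2ig)\beta$ and $U'$ by $iU'\beta'$, where
$$\beta=(1-g^\dagger V)b(1-Vg)-2g^\dagger(\partial_\xi V)g,\qquad\beta'=\vartheta^{-1}\mathcal A^\dagger\beta\mathcal A,\qquad\mathcal A=\vartheta-i(1-\vartheta)g'.\tag{17}$$
Since $g\mathcal A=g'$, the matrix $\beta'$ and its derivatives are sums of words in $g'$ and of products without letters.

The new weight $w$ enters only through the end factor $\|wg'^\dagger1_{\rm core}\|_2\le Z'$. Lemmas 3, 5 and 6 give the claim. For $F$ no weight is needed, since its derivatives are bounded by powers of $1+\|g'\|_2$ times Hilbert–Schmidt norms. ∎

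The same argument bounds (17) and its derivatives with $w^2$ in place of the new weight.

We can now isolate the marginal part of a test. Let $c$ be the value of $f$ at the reference. Let $c+t(e^{i\phi})$ be its value when a single core site is present, at $x=0$, decoupled from the rest, with $U=e^{i\phi}$ on it. If $Z_{\mathcal E}\le2$ put
$$\mathcal Lf=c+\mathrm{Tr}\,t(U)-\mathrm{Tr}\,t(U^\circ),\tag{18}$$
and otherwise put $\mathcal Lf=0$. Both $c$ and $t$ depend on $\mathcal E$ but not on the state, and $|c|+\|t\|_{C^2}\lesssim\|f\|$. Hence $\mathcal Lf$ and its first two derivatives are $\lesssim Z^C\|f\|$, with $C$ independent of $q$.

**Lemma 8.** *Choose $\varepsilon$ small, then any large $q$, then $\theta$ small, and then $B_0$ small. Let $f$ be a test of level $k+1<K$, and put $R=f-\mathcal Lf$. At states with $Z\le\theta^{-\varepsilon}$,*
$$|\mathcal PR|+\|D\mathcal PR\|+\|D^2\mathcal PR\|\le\theta^{1.2}\|f\|.$$

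*Proof.* Let $\|f\|=1$. Write $X\prec a$ if $\|X\|_{L^p}\lesssim\theta^{-C\varepsilon}a+o(1)$ for all $p$, with $C$ independent of $q$ and $\varepsilon$. Then $Y\prec1$, and every fixed power of $Z'$ is $\prec1$.

We first move the derivatives onto the noise. With $\beta$ from (17), put $b^\natural=\chi\beta\chi$. The change of Hamiltonian corresponding to $b^\natural$ is
$$-\tfrac12(h_V+i)b^\natural(h_V-i)=-\tfrac12\big(h_Vb^\natural h_V+i[b^\natural,h_V]+b^\natural\big).\tag{19}$$

The last term in (19) can be cancelled by a change of $v$. Let $\mathfrak D$ be the derivative in the input direction combined with the shift $\delta v=b^\natural/2$. Let $\delta$ be the Gaussian divergence of this shift. Integration by parts in $v$ gives, for two input directions,
$$D_1\mathcal PR=\mathbb E(\mathfrak D_1-\delta_1)R,\qquad D_2D_1\mathcal PR=\mathbb E(\mathfrak D_2-\delta_2)(\mathfrak D_1-\delta_1)R.\tag{20}$$
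For unit directions, $\delta_i$ and $\mathfrak D_2\delta_1$ are polynomials in traces of words in $g$. By Lemma 3 they are $\prec1$.

The middle term in (19) is a conjugation inside the new core. By the invariance of $R$ it can be traded for a change of $X'$. Thus $\mathfrak DR=DR[\tau]$, where
$$\tau=\Big(\theta(1-ig'^\dagger)b^\natural(1+ig')+\theta^{-1}\mathcal A^\dagger(\beta-b^\natural)\mathcal A,\ \ \theta\xi+\tfrac i2[b^\natural,X']\Big).$$
On the support of $b^\natural$ we have $|X'|\le2\theta$.

Each term of $\beta-b^\natural$ has an end factor that is a resolvent restricted to new sites. It is therefore $o(1)$ without the weight $w$. Its contribution to $\tau$ is bounded with the weight $w^2$, so it is $o(1)$ with the weight $w$. Hence $\|\tau\|\prec\theta$.

Differentiating again gives
$$\mathfrak D_2\mathfrak D_1R=D^2R[\tau_2,\tau_1]+DR[\tau_{21}],\qquad\tau_{21}=\nabla_2\tau_1,\qquad\nabla_2=\mathfrak D_2+\tfrac i2[b_2^\natural,\,\cdot\,].$$
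Here $\nabla_2g'$ and $\nabla_2X'$ are given by $\tau_2$, and $\nabla_2b_1^\natural$ is again a sum of words. Differentiation preserves the small end factors. So $\|\tau_{21}\|\prec\theta$. For the same reason, all of $\tau_1,\tau_2,\tau_{21}$ are supported in the old ball $|x|\le\theta$, up to $o(1)$.

The term with $D^2R$ in (20) is $\prec\theta^2$. It remains to show that $R$ and $DR$ are small at the output. The event $Z_{\mathcal E'}>2$ has probability $o(1)$, and we discard it.

Put $\gamma_0=\Pi g'[1+i(1-\Pi)g']^{-1}\Pi$. This is the resolvent of a Hermitian Schur complement on the old ball, so $1+2i\gamma_0=e^{ib}$ with $b$ Hermitian and $\|b\|\le\pi$. It differs from $\Pi g'\Pi$ by $o(1)$ in trace norm, outside an event of probability $o(1)$. By Lemma 6 and the geodesic estimate, we may replace the output by $U'^\circ e^{ib}$.

Write $b=b_1+b_2$, where $b_1=\phi\,\psi\psi^\dagger$ is the component with the largest $|\phi|$. By (16), $g'-\theta g$ is the sum of a rank-one matrix and a matrix of trace norm $\lesssim(s_2+\theta)\|g\|_2^2$. Therefore
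$$|||b_1|||\lesssim s_1+o(1),\qquad|||b_2|||\lesssim(s_2+\theta)Y^C+o(1).\tag{21}$$

At the reference, $R$ and its $\xi$-derivative vanish for every $X'$. By the two invariances of a test, its derivative there in a core direction $\tilde b$ is $\mathrm{Tr}\,d(X')\tilde b$ for some function $d$. The subtraction (18) gives $d(0)=0$, and the mixed second derivative gives $|d'|\lesssim1$. So $d$ has $H^1$ norm $O(\theta^{1/2})$ on $|x|\le2\theta$.

Integrating $D^2R$ from the reference, we find that for $\tau$ supported in the old ball,
$$|DR[\tau]|\lesssim Z'^{Cq}\big(\theta^{1/2}+|||b_1|||+|||b_2|||\big)\|\tau\|.\tag{22}$$
This holds along the whole path $U'^\circ e^{i(b_1+sb_2)}$.

At $U'^\circ e^{ib_1}$ the function $R$ vanishes once $X'$ is replaced by $(1-\psi\psi^\dagger)X'(1-\psi\psi^\dagger)$. This is a displacement of length $O(\theta)$. Undoing it and then adding $b_2$ gives
$$|R|\lesssim Z'^{Cq}\big(\theta^{1/2}+|||b_1|||+|||b_2|||\big)\big(\theta+|||b_2|||\big).\tag{23}$$

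Insert (22) and (23) in (20). The factors that are $\prec1$ may be truncated at $\theta^{-C\varepsilon}$, at a cost smaller than any power of $\theta$. Then (15), (21) and the Cauchy–Schwarz inequality bound every term by $C_q\theta^{3/2-C\varepsilon}+o(1)$. ∎

We now iterate. Put $f_K=F$, $\mathcal Lf_K=0$, and $f_k=\mathcal P(f_{k+1}-\mathcal Lf_{k+1})$. Lemma 8 bounds $f_k$ at states with $Z\le\theta^{-\varepsilon}$.

At a state with $\theta^{-(m-1)\varepsilon}<Z\le\theta^{-m\varepsilon}$, where $m\ge2$, use instead
$$f_k=\mathcal P^mf_{k+m}-\sum_{j=1}^m\mathcal P^j\mathcal Lf_{k+j},$$
stopping at level $K$ if it comes first. By Lemmas 6 and 7, $f_k$ and its derivatives are then at most $C_q\theta^{-Cm}\max_{1\le j\le m}\|f_{k+j}\|$, with $C$ independent of $q$. Here $\|f_K\|$ is read as $C(F,B)$. For large $q$, division by $Z^q$ gives, for $k\le K-2$,
$$\|f_k\|\le\theta^{1.2}\|f_{k+1}\|+C_q\sum_{m\ge2}\theta^{3m}\max_{1\le j\le m}\|f_{k+j}\| .$$
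Lemma 7 bounds $\|f_{K-1}\|$. For small $\theta$, induction gives $\|f_k\|\le C(F,B)\theta^{1.1(K-k)}$.

For either hybrid,
$$\mathbb EF=\mathbb Ef_0(H_0)+\sum_{k=1}^{K-1}\mathbb E\,\mathcal Lf_k(H_k).\tag{24}$$
The first term is $O(\theta^{1.1K})$, because the true sizes have bounded moments. The functions $f_k$ and the environments are the same for the two hybrids. The Proposition therefore follows from the next lemma, in which tildes refer to the second hybrid.

**Lemma 9.** *For fixed $K$ and $k<K$, $\ \mathbb E\,\mathcal Lf_k(H_k)-\mathbb E\,\mathcal Lf_k(\tilde H_k)\to0$ as $N\to\infty$.*

*Proof.* Expand $t$ in a Fourier series. By Lemma 2, $\mathrm{Tr}(U^j-1)$ is $O(|j|^{1+\eta})$ in $L^2$. Since $t$ is bounded in $C^2$, the series converges uniformly in $N$. By Cauchy's formula it suffices to show that
$$\mathbb E\big[\mathrm{Tr}(h-z)^{-1}-\mathrm{Tr}(\tilde h-z)^{-1}\,\big|\,\mathcal E\big]\to0$$
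in $L^1$, for $\mathrm{Im}\,z>0$. We build the two matrices from the same Gaussian variables outside the block.

Add a real constant $s$ to $h$ on the core. As $N\to\infty$, this changes the conditional law by an amount that vanishes in total variation. We may therefore average over $s$ with a Cauchy law of width $T$. By analyticity this replaces $s$ by $-iT$.

Call the resulting resolvents $G$ and $\tilde G$. They inherit the bounds of Lemmas 2 and 4 by Jensen's inequality. By the Ward identity, their rows and columns in the core have Hilbert–Schmidt norm $O(T^{-1/2})$ in $L^p$. We show that $\mathbb E|\mathrm{Tr}(G-\tilde G)|\to0$ as $N\to\infty$ and then $T\to\infty$.

Let $G_\delta$ correspond to multiplying all variances by $\sigma((x-y)/\delta)$. We claim that, for fixed $\delta$ and continuous $\varphi$ supported inside the core,
$$\mathrm{Tr}\,\varphi G_\delta\to B\,m(E)\int\varphi\quad\text{in }L^2.\tag{25}$$

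By Lemma 3, replacing $\delta$ by any fixed smaller $\delta'$ does not affect the limit, because the difference has an end factor in the core. Cut the core into intervals of length $\delta'^{1/4}$, separated by intervals of length $\delta'^{1/3}$. By Lemma 2 the separators contribute negligibly as $\delta'\to0$.

By Lemma 4 with $D\gtrsim\delta'^{-1/6}$, the trace over an interval can be computed with all sites absent beyond the midpoints of the adjacent separators. The resulting traces are independent. By Lemma 2 their $L^2$ norms are $O(\delta'^{1/4})$ as $T\to\infty$, so their total variance is $O(\delta'^{1/4})$. Their means are given by Lemma 1, and by (6) they are the same for both kinds of sites. This proves (25).

Now consider $\Delta=G_\delta-\tilde G_\delta$. In the core its Hilbert–Schmidt norm tends to zero, and its traces tend to zero by (25). Outside the middle half of the core, Lemma 4 bounds both by $\exp(-c\delta^{-1/20})$.

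Let $V$ be the noise that was removed. Then
$$G-\tilde G=(1-\tilde GV)\,\Delta\,(1-VG).$$
Lemma 3, with $\Gamma\lesssim\delta^{-C}$, bounds the upper limit of $\mathbb E|\mathrm{Tr}(G-\tilde G)|$ by $\delta^{-C}\exp(-c\delta^{-1/20})$. Let $\delta\to0$. ∎

This completes the proof of the Proposition and of the Theorem.

We finally compare the result with earlier calculations. For $s_0=1$ and $E=0$, Lemma 1 gives $\nu=2\pi B+O(B^3)$. Equation (4) becomes
$$\chi=1-\sqrt2\,\pi B+\Big(\frac8{\sqrt3}-4\Big)(\pi B)^2+O(B^3),$$
in agreement with the corrected virial calculation of Ref. [10]. The difference from the MNS ensemble found there arises because, at equal $B$, the two ensembles have different densities of states. Since $\chi\to1$ as $B\to0$, the value $\frac12$ and the triangular correlation function suggested in Ref. [4] for very sparse eigenvectors do not apply to the band ensemble, as Ref. [8] anticipated.

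The proof needs $B$ to be small, and we have not computed $B_0$. It does not treat real symmetric matrices, open boundary conditions or eigenvectors. If the semicircle density is inserted formally in (3) for $B\gg1$, then (2) becomes the $\sin/\sinh$ kernel of Ref. [4], with $\chi=1/(4\pi B)$. This suggests that (2) and (3) hold for every $B$, which remains a conjecture.

In conclusion, at small fixed bandwidth the unitary critical band ensemble on a ring has a limiting level statistics. It is exactly that of the MNS ensemble, and it depends only on $B\rho(E)$ once energies are measured in units of the mean level spacing.
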